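# Regret Bounds for BA-UCB: A Short Proof without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backdoor-adjustment upper confidence bound (BA-UCB) algorithm of Zhao and Zhou pools observational and experimental data to find the best intervention in a Gaussian causal model with an unknown graph. We give a short proof of its case-dependent and gap-independent regret bounds. The only probabilistic tool is a tail bound for one least-squares coefficient. Adjustment set identification and the regret of a round are then handled deterministically, and both bounds follow by counting. The argument needs no random matrix theory, no separate analysis for a known graph, and no sample splitting. It reproduces or improves the coefficient of every term that grows with the horizon, and it extends in a few lines to latent confounders.

## 1. Introduction

### 1.1. Multi-armed bandit

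An upper confidence bound (UCB) rule plays the arm whose mean reward has the largest optimistic estimate. For Gaussian rewards of unknown variance, Auer et al. [1] combined a studentized index with a logarithmic amount of forced sampling. Cowan et al. [4] later obtained an asymptotically optimal index.

Exploration becomes cheaper when other data are available. Shivaswamy and Joachims [12] study samples collected in advance, and Degenne et al. [5] show that a steady supply of free observations makes the regret bounded. Cheung and Lyu [3] allow the additional data to be biased.

### 1.2. Causal bandit

In the causal bandit problem of Lattimore et al. [8], the arms are interventions in a causal model. Methods for an unknown graph include those of Lu et al. [10], Huang and Zhou [6], and Yan and Tajer [13]. The BA-UCB algorithm of Zhao and Zhou [14] tests candidate adjustment sets against experimental data, and pools the two kinds of data through a set that passes the test. Their main results, Theorems 1 and 2 of [14], bound its regret in a case-dependent and a gap-independent form.

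The only proof of these results that we know is the original one. It first establishes two regret theorems for a known graph, using bounds on the extreme singular values of Gaussian matrices and comparisons between weighted sums of chi-squared variables. Three further lemmas control the errors of identification, and sample splitting joins the two parts. In total it uses six lemmas and two auxiliary theorems.

### 1.3. Contributions of this work

We derive both theorems from two short lemmas, one probabilistic and one deterministic. The simplification has three sources.

1. Every statistic in BA-UCB is built from least-squares coefficients and their estimated variances. Each such pair is an explicit function of one normal and at most two chi-squared variables. One scalar tail bound therefore covers them all.
2. If two estimates each lie within $\sqrt{6\log t}$ estimated standard errors of their targets, then every linear combination lies within $\sqrt{12\log t}$ combined standard errors of its target. The difference gives the identification test, and the weighted average gives the index. We never need the distribution of either combination.
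3. These inequalities hold simultaneously over candidate sets and sample sizes. It then does not matter which data were used to select the set or the sample size.

The individual devices are standard. Drawing the rewards in advance, working on a good event, and examining the last play of an arm are part of the usual UCB analysis [1, 9]; Krishnamurthy [7] gives a general template. Summing a chi-squared Chernoff bound over sample sizes appears in [4]. Combining separate Student intervals is an old approach to the Behrens–Fisher problem [2]. The algorithm and the form of the bounds are due to Zhao and Zhou.

Sections 2 and 3 recall the model and the algorithm. Section 4 states the main results, Section 5 treats latent confounders, and Section 6 concludes. Complete proofs follow in the supplementary material, where Sections S2 and S3 contain the whole argument for the main theorems.

## 2. Problem formulation

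Let $X=(X_1,\dots,X_p)^\top$ follow the linear structural equation model

$$X=B^\top X+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),\qquad \Omega\succ0, \tag{1}$$

where $B$ is the weighted adjacency matrix of a directed acyclic graph (DAG). Then $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Write $\gamma_{\min}$ and $\gamma_{\max}$ for the extreme eigenvalues of $\Sigma$.

The reward is $Y=X_p$, and there are $K=p-1\ge2$ arms. Arm $i$ is $do(X_i=x_i)$ for a fixed $x_i\in\{-1,1\}$, and its rewards are $\mathcal N(\mu_i,\tilde\sigma_i^2)$. (The proofs are unchanged if both signs are offered as separate arms.) Fix an optimal arm $i^*$ and put $\Delta_i=\mu_{i^*}-\mu_i$. Let $A_t$ be the arm played in round $t$, and let $n_i(t)$ count the plays of arm $i$ in the first $t$ rounds. The regret is

$$\mathcal R_T=\sum_i\Delta_i\,\mathbb E\,n_i(T).$$

There are $n_0\ge0$ observational samples at the start. Each round adds $m\ge1$ experimental and $n\ge1$ observational samples; the constants in [14] are also finite only for $n\ge 1$. At time $t$, that is, after $t$ rounds, the sample sizes are

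$$N_i=m\,n_i(t),\qquad N_o=n_0+nt.$$

For $S\subseteq\{1,\dots,p-1\}\setminus\{i\}$, consider the population regression of $Y$ on $(X_i,X_S)$. Let $\mu_i(S)$ be $x_i$ times the coefficient of $X_i$, and let $\zeta_{i,S}^2$ be the residual variance. The *valid* sets form the family $\mathcal B_i=\{S:\mu_i(S)=\mu_i\}$.

Let $\bar\beta_{ij}$ and $\bar\sigma_i^2$ be the coefficients and residual variance in the population regression of $X_i$ on all other variables. The regression neighborhood of $i$ is $M_i=\{j:\bar\beta_{ij}\ne0\}$. Since $Y$ is never adjusted for, the family $\mathcal N_i$ of *candidate* sets consists of all subsets of $M_i\setminus\{p\}$.

## 3. The BA-UCB algorithm

### 3.1. Identification of backdoor adjustment sets

We suppress the time index. Let $\hat\mu_{\rm int}$ be the mean of the $N_i$ rewards of arm $i$, and let $\hat v_{\rm int}$ be their sample variance divided by $N_i$. Let $\hat\mu_{\rm obs}(S)$ and $\hat\beta_{ij}$ be the least-squares estimates of $\mu_i(S)$ and $\bar\beta_{ij}$ from the $N_o$ observational samples. Their usual estimated variances are denoted by $\hat v_{\rm obs}(S)$ and $\hat v_{ij}$.

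As in the analysis of [14, Section S4], the neighborhood is estimated by thresholding $t$-statistics:

$$\widehat M_i=\Big\{j:|\hat\beta_{ij}|>\bar\alpha\sqrt{N_o\hat v_{ij}}\Big\},\qquad 0<\bar\alpha\le\min_{i,\ j\in M_i}\frac{\sqrt{\gamma_{\min}}\,|\bar\beta_{ij}|}{6\sqrt3\,\bar\sigma_i}. \tag{2}$$

The interval $CI_i(S)$ for the bias $\mu_i(S)-\mu_i$ has endpoints

$$\hat\mu_{\rm obs}(S)-\hat\mu_{\rm int}\ \pm\ c_2\sqrt{\big(\hat v_{\rm obs}(S)+\hat v_{\rm int}\big)\log t}. \tag{3}$$

The list $\widehat{\mathcal B}_i$ consists of those $S\subseteq\widehat M_i\setminus\{p\}$ that minimize the distance from $0$ to $CI_i(S)$.

### 3.2. Algorithm description

Given a set $S$, the pooled estimates and the index of arm $i$ are

$$\hat\mu_i=\frac{N_o\hat\mu_{\rm obs}(S)+N_i\hat\mu_{\rm int}}{N_o+N_i},\qquad \hat\sigma_i^2=\frac{N_o^2\hat v_{\rm obs}(S)+N_i^2\hat v_{\rm int}}{(N_o+N_i)^2},\qquad U_i=\hat\mu_i+c\,\hat\sigma_i\sqrt{\log t}. \tag{4}$$

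**Algorithm 1** (BA-UCB [14]). At time $t=0,\dots,T-1$, choose $A_{t+1}$ as follows, reading $\log0$ as $0$.

1. *Forced time.* If some arm has $N_i<c_3\log t+1$, play such an arm.
2. *Index time.* Otherwise, first recompute all $\widehat M_i$ and $\widehat{\mathcal B}_i$ if $t$ is a multiple of the refresh period $\kappa$. Then draw a set $S\in\widehat{\mathcal B}_i$ for each arm, and play an arm with the largest $U_i$.

Zhao and Zhou analyze a sample-splitting version, which collects two independent copies of all the data. One copy is used for (2) and (3), and the other for (4). Our results hold with or without splitting, and for any rule of drawing $S$ and breaking ties.

## 4. Regret analysis

### 4.1. Main results

**Assumption 1.** Model (1) holds with $\Omega$ diagonal.

**Assumption 2.** For some $\delta>0$, we have $|\mu_i(S)-\mu_i|\ge2\delta$ for all $i$ and all $S\in\mathcal N_i\setminus\mathcal B_i$.

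**Assumption 3.** $n_0+nK\ge p$.

**Assumption 4.** Every arm has a valid candidate: $\mathcal B_i\cap\mathcal N_i\ne\emptyset$.

**Remark 1.** Assumptions 1–3 are those of [14], and the third only ensures that the regressions are defined. Assumption 4 is implicit in that work. Its Section 3.2 asserts, and its proof uses, the stronger statement that the parent set of $i$ is a valid candidate. That statement can fail through an exact cancellation in $\Sigma^{-1}$, and Section S5 shows that the regret can then be linear. No proof can therefore omit Assumption 4.

As in [14], define

$$\tilde\eta_i^2=\max_{S\in\mathcal B_i}\max\Big\{\frac{9\zeta_{i,S}^2}{\gamma_{\min}},\tilde\sigma_i^2\Big\},\qquad \psi^2=\max_i\max_{S\in\mathcal N_i\setminus\mathcal B_i}\max\Big\{\frac{9\zeta_{i,S}^2}{\gamma_{\min}},\tilde\sigma_i^2\Big\},$$

$$\tilde\eta=\max_i\tilde\eta_i,\qquad \tilde\phi^2=\max_i\max_{S\in\mathcal B_i}\max\Big\{\frac{9\zeta_{i,S}^2}{\gamma_{\min}\tilde\sigma_i^2},\frac{25\gamma_{\max}\tilde\sigma_i^2}{9\zeta_{i,S}^2}\Big\},$$

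with $\psi=0$ if all candidates are valid. For a valid $S$, put $\rho=9\zeta_{i,S}^2/(\gamma_{\min}\tilde\sigma_i^2)$. Then $\tilde\phi^2\ge\max\{\rho,25/\rho\}$ and $\tilde\eta^2\ge\rho\,\tilde\sigma_i^2$, so

$$\tilde\phi\ge\sqrt5,\qquad \tilde\phi\,\tilde\eta\ge5\tilde\sigma_i. \tag{5}$$

Throughout the paper, the parameters satisfy

$$c\ge2\sqrt3,\qquad c_2=2\sqrt3,\qquad c_3\ge\max\{32,\ 32\psi^2/\delta^2\}. \tag{6}$$

**Theorem 1.** *Under Assumptions 1–4 and (6), Algorithm 1 satisfies*

$$\mathcal R_T\le\log T\Bigg(\frac{6c^2}{n+m}\sum_{i:\Delta_i>0}\frac{\tilde\eta_i^2}{\Delta_i}+\frac{c_3}{m}\sum_i\Delta_i\Bigg)+C_3\sum_i\Delta_i,$$

*where $C_3$ does not depend on $T$.*

Theorem 1 of [14] has $20$ in place of $6$, and requires $c\ge4\sqrt2\tilde\phi$ and $c_3\ge\max\{64,32\psi^2/\delta^2\}$. By (5), these parameters are covered by (6).

**Theorem 2.** *Suppose in addition that $c\ge4\tilde\phi$ and that all $\mu_i\in[-1,1]$. Then, whether or not the indices are clipped to $[-1,1]$,*

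$$\mathcal R_T\le2c\tilde\eta\sqrt{\log T}\,\min\Bigg\{\frac{\sqrt{(n+m)KT+K^2n_0}-K\sqrt{n_0}}{n+m},\ \frac{\sqrt{n_0+nT}-\sqrt{n_0}}{n}\Bigg\}+\frac{2Kc_3\log T}{m}+C_4,$$

*where $C_4$ does not depend on $T$.*

This is the bound of [14, Theorem 2], with the same range of parameters. The additive constants $C_3$ and $C_4$ are given in Section S1. Their explicit values differ from those in the supplement of [14], and neither choice is uniformly smaller. Like the original constants, they do not involve the gaps and do not increase with $n_0$.

### 4.2. Implications

Because $C_4$ is uniform in $n_0$, the prior sample may grow with the horizon. For $n_0\ge(n+m)T$, the first term in Theorem 2 is at most $c\tilde\eta\sqrt{T\log T/(n+m)}$, which is the rate highlighted in [14]. For arbitrary $n_0$, it is at most $2c\tilde\eta\sqrt{T\log T/n}$.

These guarantees now also hold without doubling the sample sizes. Moreover, Theorem 1 permits the universal choice $c=2\sqrt3$, so $\tilde\phi$ need not be known.

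### 4.3. Proof outline

We call an estimate *regular* if it is within $\sqrt{6\log t}$ estimated standard errors of its target and its estimated variance is not too large. By Lemma S1, all estimates that could matter for a given arm at time $t$ are regular, except with probability $O(t^{-3/2})$.

By Lemma S2, regularity forces the list $\widehat{\mathcal B}_i$ to be correct and the index $U_i$ to lie just above $\mu_i$. Hence arm $i$ has the largest index only if $\Delta_i\le(c+2\sqrt3)\hat\sigma_i\sqrt{\log t}$. Both theorems follow from this inequality.

## 5. Latent confounders

Now let $\Omega\succ0$ be arbitrary, which covers the Gaussian acyclic directed mixed graph model of [14]. The modified algorithm of that paper uses the list

$$\widehat{\mathcal B}_i=\big\{S\subseteq\widehat M_i\setminus\{p\}:0\in CI_i(S)\big\},$$

and sets $U_i=\hat\mu_{\rm int}+c\sqrt{\hat v_{\rm int}\log t}$ when this list is empty.

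Let $\mathcal I_0$ be the set of arms with a valid candidate, and let $\mathcal I_1$ be the set of remaining arms. Denote their sizes by $K_0$ and $K_1$. The maxima defining $\tilde\eta$ and $\tilde\phi$ are now taken over $\mathcal I_0$, and both are set to $1$ if $\mathcal I_0$ is empty. Put $\tilde\sigma=\max_i\tilde\sigma_i$. The next two results contain Theorems 3 and 4 of [14]. They do not need Assumption 4.

**Theorem 3.** *Under (1), (6) and Assumptions 2 and 3, the modified algorithm satisfies*

$$\mathcal R_T\le6c^2\log T\Bigg(\sum_{i\in\mathcal I_0:\Delta_i>0}\frac{\tilde\eta_i^2}{(n+m)\Delta_i}+\sum_{i\in\mathcal I_1:\Delta_i>0}\frac{\tilde\sigma_i^2}{m\Delta_i}\Bigg)+\Big(\frac{c_3\log T}{m}+C_3\Big)\sum_i\Delta_i.$$

**Theorem 4.** *If in addition $c\ge4\tilde\phi$ and all $\mu_i\in[-1,1]$, then, with or without clipping,*

$$\mathcal R_T\le2c\sqrt{\log T}\Bigg(\tilde\eta\,\frac{\sqrt{(n+m)K_0T+K_0^2n_0}-K_0\sqrt{n_0}}{n+m}+\tilde\sigma\sqrt{\frac{K_1T}{m}}\Bigg)+\frac{2Kc_3\log T}{m}+C_4.$$

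## 6. Discussion

The regret analysis of BA-UCB reduces to the behavior of one regression coefficient. Gaussian distribution theory enters only through Lemma S1, so an analogue of that lemma would carry the argument over to other noise distributions.

Two limitations of the original theory remain. The parameters $c_3$ and $\bar\alpha$ must be tuned to unknown separation constants. The additive constants also grow with the number of candidate sets, which can be exponential in the neighborhood size.

---

# Supplementary Material: Proofs

We take $\kappa=1$, as the proof in [14] implicitly does. Remark S1 covers every other refresh period.

## S1. Constants in the main theorems

Let $s=\max_i|\mathcal N_i|$ and $c_4=\max\{2c_3,\ 6/\bar\alpha^2\}$. Call a time $t\ge1$ *early* if

$$n_0+nt<\max\{9p,\ c_4\log t\},$$

and let $t_0$ be the number of early times. The constants are

$$C_3=t_0+202+16s/K,\qquad C_4=2t_0+404K+32s.$$

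The number $t_0$ is nonincreasing in $n_0$ and vanishes for large $n_0$. With $a=c_4/n$, it is always at most $\max\{9p/n,\ 2a\log a\}$, because $\log t\le\log a+t/(2a)$.

## S2. A general bound

Fix $t\ge2$ and write $L=\log t$. We consider two kinds of least-squares estimate $\hat\theta$ of a population value $\theta$. Each uses a fixed number $N$ of independent samples, and has an estimated variance $\hat v$ with $\nu$ residual degrees of freedom. To each we attach a variance cap $\bar v$.

- **A mean:** the average of $N$ rewards of arm $i$. Here $\nu=N-1$, and we set $\bar v=3\tilde\sigma_i^2/(2N)$.
- **A coefficient:** a coefficient in the regression of one coordinate of $X$ on some others, from $N\ge9p$ observational samples. Here $\nu\ge N-p\ge8N/9$. We set $\bar v=9\zeta^2/(4\gamma_{\min}N)$, where $\zeta^2$ is the population residual variance.

The estimate is *regular* if

$$(\hat\theta-\theta)^2\le6L\hat v\qquad\text{and}\qquad\hat v\le\bar v.$$

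We use the basic distribution theory of least squares [11, Chapter 3]. Suppose $y\sim\mathcal N(W\beta,\zeta^2I_N)$, where $W$ is a fixed matrix with $N-\nu$ linearly independent columns. Then $\hat\beta\sim\mathcal N(\beta,\zeta^2(W^\top W)^{-1})$, and the residual sum of squares is an independent $\zeta^2\chi^2_\nu$ variable. We also use the elementary facts

$$\mathbb P\big(|\mathcal N(0,1)|>z\big)\le e^{-z^2/2}\quad(z\ge0),\qquad \mathbb E\,e^{\lambda\chi^2_\nu}=(1-2\lambda)^{-\nu/2}\quad(\lambda<1/2).$$

**Lemma S1.** *If $\nu\ge32L$, an estimate of either kind fails to be regular with probability at most $t^{-5/2}+e^{-3\nu/64}$.*

*Proof.* A mean is a regression on a constant, with $\zeta=\tilde\sigma_i$. In either case, let $\hat\theta$ be the coefficient of column $j$ of the design $W$, and put $R=1/[(W^\top W)^{-1}]_{jj}$. Conditioning on $W$ gives

$$\hat\theta-\theta=\frac{\zeta Z}{\sqrt R},\qquad \hat v=\frac{\zeta^2Q}{\nu R},$$

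where $Z\sim\mathcal N(0,1)$, $Q\sim\chi_\nu^2$ and $W$ are independent. The first regularity condition therefore fails with probability

$$\mathbb P\big(Z^2>6LQ/\nu\big)\le\mathbb E\,e^{-3LQ/\nu}=(1+6L/\nu)^{-\nu/2}\le(19/16)^{-16L}\le t^{-5/2}.$$

Here we used that $(1+6L/\nu)^\nu$ increases with $\nu$.

For a mean, $R=N$. So $\hat v\le\bar v$ unless $Q>3\nu/2$, and Markov's inequality gives

$$\mathbb P(Q>3\nu/2)\le e^{-\nu/4}\,\mathbb E\,e^{Q/6}=\big(\tfrac32e^{-1/2}\big)^{\nu/2}\le e^{-3\nu/64}.$$

For a coefficient, block inversion shows that $R$ is the residual sum of squares of column $j$ on the other columns of $W$. Thus $R=\tau^2Q'$, where $Q'\sim\chi^2_{\nu+1}$ is independent of $Q$, and $\tau^2$ is the corresponding population residual variance. Since $\tau^2=b^\top\Sigma b$ for a vector $b$ with one entry equal to $1$, we have $\tau^2\ge\gamma_{\min}$. So $\hat v\le2\zeta^2/(\gamma_{\min}\nu)\le\bar v$ unless $Q>2Q'$, and

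$$\mathbb P(Q>2Q')\le\mathbb E\,e^{(Q-2Q')/8}=(3/4)^{-\nu/2}(3/2)^{-(\nu+1)/2}\le(8/9)^{\nu/2}\le e^{-3\nu/64}.\qquad\square$$

## S3. Proof of the main results in Section 4

### S3.1. The good event

Draw in advance an infinite sequence of observational samples and, for each arm, an infinite sequence of rewards. The algorithm reads each sequence in order. Under sample splitting, draw two copies of everything.

For a time $t\ge K$ that is not early, let $G_i(t)$ be the event that the following estimates are regular in each copy:

- the mean of the first $mu$ rewards of arm $i$, for every integer $u\le t$ with $mu\ge c_3L+1$;
- the coefficient defining $\hat\mu_{\rm obs}(S)$, for every $S\in\mathcal N_i$;
- the coefficient $\hat\beta_{ij}$, for every $j\ne i$.

All the sample sizes here are deterministic, so Lemma S1 applies. There are at most $t$ means, with distinct values of $\nu\ge32L$. Their failure probabilities sum to at most

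$$t\cdot t^{-5/2}+\frac{t^{-3/2}}{1-e^{-3/64}}\le23\,t^{-3/2}.$$

There are at most $s+K$ coefficients. Each has $\nu\ge8N_o/9\ge56L$, so each fails with probability at most $2t^{-5/2}$. Allowing for two copies and using $t\ge K$, we get

$$\mathbb P\big(G_i(t)^c\big)\le(50+4s/K)\,t^{-3/2}. \tag{S.1}$$

At an index time every arm has been played, so $t\ge K$. Also $N_i\ge c_3L+1$, so $\hat\mu_{\rm int}$ is one of the means listed above. The next lemma is deterministic and does not use Assumption 4.

**Lemma S2.** *Let $t$ be an index time that is not early, and suppose that $G_i(t)$ holds.*

*(a) We have $\widehat M_i=M_i$, and a set $S\in\mathcal N_i$ satisfies $0\in CI_i(S)$ if and only if it is valid.*

*(b) If (4) is computed with any $S\in\mathcal B_i\cap\mathcal N_i$, then*

$$0\le U_i-\mu_i\le(c+2\sqrt3)\,\hat\sigma_i\sqrt L,\qquad \hat\sigma_i^2\le\frac{\frac14\tilde\eta_i^2N_o+\frac32\tilde\sigma_i^2N_i}{(N_o+N_i)^2}.$$

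*Proof.* For $S\in\mathcal N_i$, let $e_{\rm obs}=\hat\mu_{\rm obs}(S)-\mu_i(S)$ and $e_{\rm int}=\hat\mu_{\rm int}-\mu_i$. By regularity, for all real $a$ and $b$,

$$(a\,e_{\rm obs}+b\,e_{\rm int})^2\le2a^2e_{\rm obs}^2+2b^2e_{\rm int}^2\le12L\big(a^2\hat v_{\rm obs}(S)+b^2\hat v_{\rm int}\big). \tag{S.2}$$

(a) Since $6L\le\bar\alpha^2N_o$, the error $|\hat\beta_{ij}-\bar\beta_{ij}|$ is at most the threshold $\bar\alpha\sqrt{N_o\hat v_{ij}}$ in (2). So no $j\notin M_i$ is selected. For $j\in M_i$, the variance cap bounds this threshold by $3\bar\alpha\bar\sigma_i/(2\sqrt{\gamma_{\min}})<|\bar\beta_{ij}|/2$, so $j$ is selected.

Next, (S.2) with $(a,b)=(1,-1)$ says that $CI_i(S)$ contains $\mu_i(S)-\mu_i$. If $S$ is valid, this point is $0$. If $S$ is invalid, this point is at distance at least $2\delta$ from $0$. In that case, since $N_o,N_i\ge c_3L$, the squared half-width of $CI_i(S)$ is at most

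$$12L\Big(\frac{\psi^2}{4N_o}+\frac{3\psi^2}{2N_i}\Big)\le\frac{21\psi^2}{c_3}<\delta^2.$$

Hence $0\notin CI_i(S)$.

(b) With $(a,b)=(N_o,N_i)/(N_o+N_i)$, inequality (S.2) reads $|\hat\mu_i-\mu_i|\le2\sqrt3\,\hat\sigma_i\sqrt L$. Since $c\ge2\sqrt3$, the first claim follows. For the second, insert the two variance caps into (4). $\square$

If $\mu_i\in[-1,1]$, clipping can only move $U_i$ toward $\mu_i$, and never past it. Part (b) therefore also holds for clipped indices.

### S3.2. Proof of Theorem 1

Call $t$ *clean* if it is an index time, it is not early, and both $G_{A_{t+1}}(t)$ and $G_{i^*}(t)$ hold. Let $k_i$ be the number of clean times $t<T$ with $A_{t+1}=i$.

The other times are of three kinds.

- There are at most $t_0$ early times.
- Arm $i$ is played at no more than $\lceil(c_3\log T+1)/m\rceil\le c_3\log T/m+2$ forced times.
- By (S.1), the expected number of remaining times at which $G_i(t)$ or $G_{i^*}(t)$ fails is at most $2(50+4s/K)\sum_{t\ge2}t^{-3/2}\le200+16s/K$.

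Consequently,

$$\mathcal R_T\le\mathbb E\sum_ik_i\Delta_i+t_0\max_i\Delta_i+\Big(\frac{c_3\log T}{m}+202+\frac{16s}{K}\Big)\sum_i\Delta_i. \tag{S.3}$$

Suppose that arm $i$ is played at a clean time. By Lemma S2(a) and Assumption 4, the lists of $i$ and $i^*$ consist exactly of their valid candidates. Lemma S2(b) then gives $U_i\ge U_{i^*}\ge\mu_{i^*}$, and hence

$$\Delta_i^2\le(U_i-\mu_i)^2\le(c+2\sqrt3)^2\ \frac{\frac14\tilde\eta_i^2N_o+\frac32\tilde\sigma_i^2N_i}{(N_o+N_i)^2}\ \log T. \tag{S.4}$$

If $k_i\ge1$, the last clean play of arm $i$ is preceded by $k_i-1$ clean plays and at least one forced play of that arm. At that time, therefore,

$$N_i\ge mk_i,\qquad N_o\ge n_0+nk_i. \tag{S.5}$$

Since $c+2\sqrt3\le2c$ and $\tilde\sigma_i\le\tilde\eta_i$, the right side of (S.4) is at most $6c^2\tilde\eta_i^2\log T/(N_o+N_i)$. With (S.5), this gives

$$k_i\Delta_i\le\frac{6c^2\tilde\eta_i^2\log T}{(n+m)\Delta_i}\qquad\text{whenever }\Delta_i>0. \tag{S.6}$$

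Substituting in (S.3) proves the theorem. $\square$

### S3.3. Proof of Theorem 2

We simplify (S.4) in a different way. By (5) and $c\ge4\tilde\phi$, we have $c\ge4\sqrt5$ and $c\tilde\eta\ge20\tilde\sigma_i$. Together with $\tilde\sigma_i\le\tilde\eta$, these give

$$(c+2\sqrt3)^2\le(1.39\,c)^2\le2c^2,\qquad(c+2\sqrt3)^2\tilde\sigma_i^2\le(1.18\,c\tilde\eta)^2\le1.4\,c^2\tilde\eta^2.$$

Put $w=\sqrt{N_o/(N_o+N_i)}$ and $q=0.5w^2+2.1(1-w^2)$. Then (S.4) implies $\Delta_i^2\le c^2\tilde\eta^2q\log T/(N_o+N_i)$. By the inequality of arithmetic and geometric means,

$$(1+w)\sqrt q\le\tfrac25(1+w)^2+\tfrac58q=\tfrac{95}{48}-\tfrac35\big(w-\tfrac23\big)^2<2.$$

Writing $H=2c\tilde\eta\sqrt{\log T}$, we conclude that every clean play of arm $i$ satisfies

$$\Delta_i\le\frac{H}{\sqrt{N_o+N_i}+\sqrt{N_o}}. \tag{S.7}$$

The two entries of the minimum in Theorem 2 come from summing (S.7) in two ways.

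*Over arms.* Apply (S.7) at the last clean play of arm $i$ and use (S.5). This gives

$$k_i\Delta_i\le\frac{Hk_i}{\sqrt{n_0+(n+m)k_i}+\sqrt{n_0}}=H\,\frac{\sqrt{n_0+(n+m)k_i}-\sqrt{n_0}}{n+m}. \tag{S.8}$$

The final bound also holds when $k_i=0$. Since $\sum_ik_i\le T$, the Cauchy–Schwarz inequality yields

$$\sum_ik_i\Delta_i\le H\,\frac{\sqrt{(n+m)KT+K^2n_0}-K\sqrt{n_0}}{n+m}.$$

*Over time.* At a clean time $t$, the denominator in (S.7) is at least $\sqrt{n_0+nt}+\sqrt{n_0+n(t-1)}$. Hence

$$\sum_ik_i\Delta_i\le\frac Hn\sum_{t=1}^T\Big(\sqrt{n_0+nt}-\sqrt{n_0+n(t-1)}\Big)=H\,\frac{\sqrt{n_0+nT}-\sqrt{n_0}}{n}.$$

Insert the smaller bound into (S.3), and use $\Delta_i\le2$ in the remaining terms. $\square$

**Remark S1** (Any refresh period). For $\kappa>1$, only the additive constants change, however the lists are initialized. Suppose that no refresh occurs at times $r+1,\dots,r+d$. Then every multiple of $\kappa$ among them is a forced time, so

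$$\lfloor d/\kappa\rfloor\le K\big(c_3\log(r+d)/m+2\big).$$

Since $\log(r+d)\le\log(r+2)+\log(d+1)$, it follows that $d+1\le D\log(r+2)$, where $D$ depends only on $\kappa$, $K$ and $c_3/m$.

Now require also of a clean time $t$ that the latest refresh $r\le t$ exists, is not early, and satisfies $G_{A_{t+1}}(r)\cap G_{i^*}(r)$. Lemma S2(a) at time $r$ and Lemma S2(b) at time $t$ give (S.4) as before. By (S.1), the expected number of plays of any one arm that are no longer clean is at most

$$D\log2+D\sum_{r\text{ early}}\log(r+2)+2D(50+4s/K)\sum_{r\ge2}r^{-3/2}\log(r+2).$$

This quantity is finite, does not involve $T$ or the gaps, and is nonincreasing in $n_0$.

**Remark S2** (Counting only invalid sets). The constants in [14] involve $s_2=\max_i|\mathcal N_i\setminus\mathcal B_i|$ instead of $s$. If $S$ is drawn uniformly from the list, we may replace $s$ by $s_2+1$ in Section S1.

To see this, drop the valid sets from the definition of $G_i(t)$. Let $f$ be the fraction of valid candidates whose coefficient is irregular in some copy, so that $\mathbb Ef\le4t^{-5/2}$. On the weakened event with $f<1$, the proof of Lemma S2(a) shows that the list contains every regular valid candidate and no invalid set. On the weakened event, the set drawn therefore fails to be valid and regular with conditional probability at most $f$. In (S.1), all the valid sets together thus cost as much as one set.

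## S4. Proofs of the results in Section 5

Neither lemma used that $\Omega$ is diagonal. Consider an index time that is not early, and suppose that $G_i(t)$ holds. By Lemma S2(a), the modified list equals $\mathcal B_i\cap\mathcal N_i$.

If $i\in\mathcal I_0$, Lemma S2(b) applies. If $i\in\mathcal I_1$, the list is empty, and regularity of $\hat\mu_{\rm int}$ gives

$$0\le U_i-\mu_i\le(c+\sqrt6)\sqrt{3\tilde\sigma_i^2L/(2N_i)}.$$

This too is preserved by clipping. In both cases $U_i\ge\mu_i$, so at a clean time the arm played has index at least $\mu_{i^*}$.

The decomposition (S.3) is unchanged. For $i\in\mathcal I_0$, so are (S.6) and, when $c\ge4\tilde\phi$, (S.8). For $i\in\mathcal I_1$, the last clean play and (S.5) give

$$k_i\Delta_i^2\le\tfrac32(c+\sqrt6)^2\,\frac{\tilde\sigma_i^2\log T}{m}. \tag{S.9}$$

*Proof of Theorem 3.* By (6), $\frac32(c+\sqrt6)^2\le6c^2$. Substitute (S.6) and (S.9) in (S.3). $\square$

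*Proof of Theorem 4.* Here $c\ge4$, so $\frac32(c+\sqrt6)^2\le4c^2$. Thus (S.9) gives $k_i\Delta_i\le2c\tilde\sigma\sqrt{k_i\log T/m}$ for $i\in\mathcal I_1$. Sum this over $\mathcal I_1$ and sum (S.8) over $\mathcal I_0$, applying the Cauchy–Schwarz inequality to each sum. Then substitute in (S.3) with $\Delta_i\le2$. $\square$

## S5. Assumption 4 cannot be dropped

Consider the Gaussian DAG

$$X_1=\varepsilon_1,\qquad X_2=\tfrac12X_1+\varepsilon_2,\qquad Y=\tfrac12(X_1+X_2)+\varepsilon_3,$$

with noise variances $1$, $\frac14$, $\frac18$ and intervention levels $x_1=x_2=1$. Here $(\Sigma^{-1})_{12}=-2+2=0$, so the empty set is the only candidate for either arm. Direct calculation gives

$$\mu_1=\mu_1(\emptyset)=\tfrac34,\qquad\mu_2=\tfrac12,\qquad\mu_2(\emptyset)=1.$$

Thus Assumptions 1–3 hold with $\delta=\frac14$ and any $n_0\ge1$, but Assumption 4 fails.

Run Algorithm 1 with any parameters satisfying (6). By (S.1) and the Borel–Cantelli lemma, almost surely $G_1(t)\cap G_2(t)$ holds for all large $t$. By Lemma S2, both arms then use $S=\emptyset$, and $U_1\to\frac34$ along the index times. On the other hand, (S.2) gives

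$$U_2\ge\frac{N_o+N_2/2}{N_o+N_2},$$

which is at least $\frac56$ when $N_2\le N_o/2$. So the suboptimal arm 2 is eventually played at every index time with $N_2\le N_o/2$.

For large $T$ there are now two possibilities. Either $N_2>N_o/2$ at some time in $[T/2,T)$, or arm 2 is played at all index times in that interval. Only $O(\log T)$ times are forced, so almost surely

$$\liminf_{T\to\infty}\frac{n_2(T)}{T}\ge\min\Big\{\frac{n}{4m},\frac12\Big\}.$$

By Fatou's lemma, $\mathcal R_T$ grows linearly. The modified algorithm of Section 5 avoids this failure, since Theorem 3 applies to the example with $\mathcal I_1=\{2\}$.
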